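\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\newcommand{\cdom}{\mathcal{C}}
\newcommand{\qdom}{\mathcal{D}}
\newcommand{\prox}{\mathcal{S}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ax}{\mathcal{E}}
\newcommand{\Tp}{\mathrm{T}_{\!\Prog}}
\newcommand{\bt}{\mathbf{b}}
\newcommand{\tp}{\mathbf{t}}
\newcommand{\dleq}{\trianglelefteq}
\newcommand{\ent}{\models_{\cdom}}
\newcommand{\eq}{\mathrel{{=}{=}}}
\newcommand{\qc}[3]{#1\,\sharp\,#2 \Leftarrow #3}

\title{A Short Proof of the Least Model Theorems\\
for CLP with Qualification and Proximity}
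\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scheme SQCLP of Rodr\'iguez-Artalejo and Romero-D\'iaz adds qualification
values and proximity relations to constraint logic programming. Its declarative
semantics rests on two theorems, which apply to every program over an admissible
choice of parameters. The first obtains a least model as the least fixpoint of an
interpretation transformer. The second identifies this model with the observable
defined atoms derivable in the logic SQCHL. We give a short, self-contained proof
of both at once. Sorting derivations by depth yields exactly the iterates of the
transformer, so closure under entailment has to be checked for a single inference
only, and one induction does the rest. The proof needs no continuity argument, no
fixpoint theorem and no transformation of proof trees. Soundness and completeness
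of SQCHL follow immediately.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The meaning of a logic program can be described by models, by fixpoints or by
proofs, and the agreement of these descriptions goes back to van Emden and
Kowalski \cite{EK76}. Similar results have accompanied many extensions of logic
programming, including constraint logic programming (CLP) \cite{JL87}, clauses
with certainty factors \cite{VE86}, and unification up to similarity
\cite{Ses02}.

Rodr\'iguez-Artalejo and Romero-D\'iaz \cite{RR10} brought these three lines
together in the scheme SQCLP. Following the observable semantics of Gabbrielli,
Dore and Levi \cite{GDL95}, they take interpretations to be sets of qualified
constrained atoms closed under an entailment relation. Their main results
characterize the least model of a program as a least fixpoint
\cite[Theorem~3.1]{RR10} and by derivability in a logic called SQCHL
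\cite[Theorem~3.2]{RR10}. The only proofs we know are those of their technical
report \cite{RR10TR}, on which the later implementation work \cite{CRR14} also
relies. That development builds the fixpoint semantics first, from a continuous
operator on a complete lattice. It then studies the logic separately, and finally
connects the two.

Another tradition starts from the proofs. In the theory of inductive definitions,
as presented by Aczel \cite{Acz77}, the derivable judgements form the least set
closed under the rules; see \cite[Section~2]{DAZ20} for an account aimed at logic
programs. This principle alone does not settle the case of SQCLP, because a model
must also be closed under entailment.

In this paper we follow the second tradition and deal with entailment at the level
of one inference. This gives both theorems together, for all admissible parameters
and all programs, finite or infinite. The techniques are classical. Our
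contribution is an arrangement of them that makes several stages of the original
development unnecessary.

No earlier result on SQCLP is assumed. Section~\ref{sec:basis} recalls the
parameters of the scheme and proves the two substitution properties we need.
Section~\ref{sec:sqclp} recalls the semantics and proves the theorems.
Section~\ref{sec:conclusions} compares the argument with earlier work. All notions
concerning SQCLP are those of \cite{RR10}.

\section{Computational Basis}
\label{sec:basis}

\subsection{Constraint Domains}

\emph{Terms} are built from variables, basic values and data constructors. An
\emph{atom} is a \emph{defined} atom $p(t_1,\dots,t_n)$, where $p$ is a defined
predicate; a \emph{primitive} atom, formed likewise with a primitive predicate; or
an \emph{equation} $t \eq s$. \emph{Constraints} are formulas built from primitive
atoms and equations. Substitutions map variables to terms, avoid the capture of
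variables, and are composed so that $o(\theta\sigma) = (o\theta)\sigma$ for every
syntactic object $o$.

A \emph{constraint domain} $\cdom$ interprets the primitive predicates over the
ground terms, with $\eq$ read as identity. A \emph{valuation} $\eta$ maps each
variable to a ground term. It \emph{solves} a constraint $\pi$ if $\pi\eta$ is
true in $\cdom$, and it solves a set $\Pi$ of constraints if it solves each
member. A set with a solution is \emph{satisfiable}. We write $\Pi \ent \pi$ if
every solution of $\Pi$ solves $\pi$, and similarly with a set on the right. For
every substitution $\sigma$,
\begin{equation}
\label{eq:con}
\Pi \ent \pi \quad\text{and}\quad \Pi' \ent \Pi\sigma
\qquad\text{imply}\qquad \Pi' \ent \pi\sigma .
\end{equation}
Indeed, a solution $\eta$ of $\Pi'$ solves $\Pi\sigma$. So the valuation
$\sigma\eta$ solves $\Pi$ and hence $\pi$, which means that $\eta$ solves
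$\pi\sigma$.

\subsection{Qualification Domains}

A \emph{qualification domain} $\qdom = \langle D,\dleq,\bt,\tp,\circ\rangle$ is a
lattice with bottom $\bt$, top $\tp$ and meet $\sqcap$, equipped with a binary
\emph{attenuation} operation $\circ$. The empty meet is $\tp$. Of the axioms for
$\circ$ in \cite{RR10}, the only one we shall mention is $d \circ e \dleq e$. A
typical example is $\mathcal{U}$, the interval $[0,1]$ with its usual order and
multiplication.

\subsection{Proximity Relations}

A \emph{proximity relation} assigns a value $\prox(x,y) = \prox(y,x) \in D$ to any
two symbols, variables and basic values included, with $\prox(x,x) = \tp$. The
triple $\langle \prox,\qdom,\cdom\rangle$ is \emph{admissible} under two
conditions. First, distinct symbols have proximity $\bt$ unless they are two basic
values, two constructors of equal arity, or two defined predicates of equal arity.
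Second, $\qdom$ can be encoded by $\cdom$-constraints
\cite[Definition~2.1]{RR10}; this condition plays no role below. Fix an admissible
triple. The relation $\prox$ extends to terms as follows:
\begin{itemize}
\item $\prox(t,t) = \tp$;
\item two basic values keep their given proximity;
\item $\prox(c(t_1,\dots,t_n),c'(s_1,\dots,s_n)) =
      \prox(c,c') \sqcap \bigsqcap_{i=1}^n \prox(t_i,s_i)$;
\item all other pairs have proximity $\bt$, in particular a variable and any
      different term.
\end{itemize}

\begin{defn}[Proximity under constraints]
For $d \neq \bt$, write $t \approx_{d,\Pi} s$ if some terms $\hat t,\hat s$
satisfy $\Pi \ent t \eq \hat t$, $\Pi \ent s \eq \hat s$ and
$d \dleq \prox(\hat t,\hat s)$.
\end{defn}

\begin{lem}[Substitution preserves proximity]
\label{lem:prox}
If $t \approx_{d,\Pi} s$, $\bt \neq d' \dleq d$ and $\Pi' \ent \Pi\sigma$, then
$t\sigma \approx_{d',\Pi'} s\sigma$.
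\end{lem}

\begin{proof}
All terms $u,v$ satisfy $\prox(u,v) \dleq \prox(u\sigma,v\sigma)$, by induction on
$u$ along the four cases above. In the first two cases both sides are equal, in
the third the induction hypothesis applies to the arguments, and in the fourth the
left side is $\bt$. By this inequality and \eqref{eq:con}, if $\hat t,\hat s$
witness $t \approx_{d,\Pi} s$, then $\hat t\sigma,\hat s\sigma$ witness
$t\sigma \approx_{d',\Pi'} s\sigma$.
\end{proof}

\section{Least Models in the SQCLP Scheme}
\label{sec:sqclp}

\subsection{Programs, Proofs and Models}

A \emph{program} $\Prog$ is a set of clauses
\[
p(t_1,\dots,t_n) \xleftarrow{\alpha} B_1\sharp w_1,\dots,B_m\sharp w_m ,
\]
where $p$ is a defined predicate, the $B_j$ are atoms,
$\alpha \in D\setminus\{\bt\}$, and each \emph{threshold} $w_j$ is either an
element of $D\setminus\{\bt\}$ or the symbol `?'. Fix a program $\Prog$.

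\begin{defn}[Observables and interpretations]
An \emph{observable} (an observable qc-atom in \cite{RR10}) is an expression
$\qc{A}{d}{\Pi}$, where $A$ is an atom, $d \in D\setminus\{\bt\}$, and $\Pi$ is a
satisfiable set of constraints. It is \emph{defined} if $A$ is. It \emph{entails}
each observable $\qc{A\sigma}{d'}{\Pi'}$ such that $\sigma$ is a substitution,
$d' \dleq d$ and $\Pi' \ent \Pi\sigma$. A set of observables is \emph{closed} if
it contains every observable entailed by one of its members. An
\emph{interpretation} is a closed set of defined observables.
\end{defn}

Any union of closed sets is clearly closed.

\begin{defn}[The logic SQCHL]
\label{defn:logic}
The set $\Ax$ of \emph{axioms} consists of the observables
$\qc{(t \eq s)}{d}{\Pi}$ with $t \approx_{d,\Pi} s$ (rule \textbf{SQEA}) and the
observables $\qc{\kappa}{d}{\Pi}$ with $\kappa$ primitive and $\Pi \ent \kappa$
(rule \textbf{SQPA}). A \emph{step} (rule \textbf{SQDA}) is an inference between
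observables of the form
\[
\frac{\bigl(\,\qc{(t'_i \eq t_i\theta)}{d_i}{\Pi}\,\bigr)_{1\le i\le n}
      \qquad
      \bigl(\,\qc{B_j\theta}{e_j}{\Pi}\,\bigr)_{1\le j\le m}}
     {\qc{p'(t'_1,\dots,t'_n)}{d}{\Pi}} ,
\]
given by a clause of $\Prog$ as displayed above and a substitution $\theta$, and
subject to
\begin{equation}
\label{eq:side}
d_0 := \prox(p',p) \neq \bt, \qquad
w_j \dleq e_j \ \text{ whenever } w_j \neq {?}, \qquad
d \dleq \bigsqcap_{i=0}^n d_i \sqcap
        \Bigl(\alpha \circ \bigsqcap_{j=1}^m e_j\Bigr).
\end{equation}
We write $\Prog \vdash \varphi$ if $\varphi$ has a \emph{proof}, that is, a finite
tree of axioms and steps with root $\varphi$.
\end{defn}

Restricting the premises to observables loses nothing. They share $\Pi$ with the
conclusion, and \eqref{eq:side} gives $d \dleq d_i$ and $d \dleq e_j$, so they are
observable whenever the conclusion is.

\begin{defn}[Validity and models]
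\label{defn:models}
An observable is \emph{valid} in an interpretation $\I$ if it belongs to
$\I \cup \Ax$. For any set $\I$ of defined observables, its set of \emph{immediate
consequences} is
\[
\Tp(\I) = \{\varphi \mid \varphi \text{ is the conclusion of a step with all
premises in } \I \cup \Ax\}.
\]
A \emph{model} of $\Prog$ is an interpretation $\I$ containing all its immediate
consequences, that is, with $\Tp(\I) \subseteq \I$. We write
$\Prog \models \varphi$ if $\varphi$ is valid in every model of $\Prog$.
\end{defn}

This is Definition~3.2 of \cite{RR10}: its conditions (a)--(d) say precisely that
\eqref{eq:side} holds and that the premises of the step are valid. Note that
$\Tp$ is monotonic for inclusion.

\subsection{Entailment and a Single Inference}

The side conditions \eqref{eq:side} involve neither terms nor constraints, and
they remain true when $d$ decreases. This observation lets us carry a step along
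an entailment.

\begin{prop}[Preservation of closure]
\label{prop:closed}
If $\I$ is an interpretation, then $\I \cup \Ax$ is closed and $\Tp(\I)$ is an
interpretation.
\end{prop}

\begin{proof}
The set $\Ax$ is closed, by \eqref{eq:con} for primitive atoms and by
Lemma~\ref{lem:prox} for equations. Hence $\I \cup \Ax$ is closed.

Take a step with premises in $\I \cup \Ax$ and conclusion $\qc{A}{d}{\Pi}$, and an
observable $\varphi' = (\qc{A\sigma}{d'}{\Pi'})$ with $d' \dleq d$ and
$\Pi' \ent \Pi\sigma$. Replace each premise $\qc{F}{e}{\Pi}$ by
$\qc{F\sigma}{e}{\Pi'}$. Each new premise is an observable entailed by the old
one, so it lies in $\I \cup \Ax$. By the observation above, the new premises and
$\varphi'$ form a step, given by the same clause and the substitution
$\theta\sigma$. Thus $\varphi' \in \Tp(\I)$.
\end{proof}

\begin{exmp}[Carrying a step along an entailment]
Work over $\mathcal{U}$ with real arithmetic constraints. Let $\prox(c,c') = 0.7$
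and $\Pi = \{Y>1\}$. The clause $p(c(X)) \xleftarrow{0.9} (X>0)\sharp{?}$ gives
the step
\[
\frac{\qc{(c'(Y) \eq c(Y))}{0.7}{\Pi} \qquad \qc{(Y>0)}{1}{\Pi}}
     {\qc{p(c'(Y))}{0.7}{\Pi}} .
\]
Its conclusion entails $\qc{p(c'(2))}{0.5}{\emptyset}$ through
$\sigma = \{Y \mapsto 2\}$. The new premises are the axioms
$\qc{(c'(2) \eq c(2))}{0.7}{\emptyset}$ and $\qc{(2>0)}{1}{\emptyset}$, whose
qualification values are unchanged.
\end{exmp}

\subsection{Fixpoint and Proof-theoretic Semantics}

The \emph{depth} of a proof is the largest number of steps on one of its branches;
axioms do not count. Let $\M$ be the set of defined observables that have a proof,
and let $\M_k$ be the set of those that have a proof of depth at most $k$. The
next statement contains both Theorem~3.1 and Theorem~3.2 of \cite{RR10}.

\begin{thm}[Characterizations of the least model]
\label{thm:main}
For every admissible triple $\langle \prox,\qdom,\cdom\rangle$ and every program
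$\Prog$ over it, the set
\[
\M = \{\varphi \mid \varphi \text{ is a defined observable and }
       \Prog \vdash \varphi\}
\]
is the least model of $\Prog$ and the least fixpoint of $\Tp$ on interpretations.
Moreover, $\M_k = \Tp^{\,k}(\emptyset)$ for every $k$, so that
$\M = \bigcup_{k\in\mathbb{N}} \Tp^{\,k}(\emptyset)$.
\end{thm}

\begin{proof}
An equational or primitive observable has a proof exactly when it lies in $\Ax$,
and that proof has depth $0$. A proof of a defined observable consists of a step
together with proofs of its finitely many premises. Reading this description with
and without a bound on the depth gives
\begin{equation}
\label{eq:depth}
\M_0 = \emptyset, \qquad \M_{k+1} = \Tp(\M_k), \qquad \M = \Tp(\M).
\end{equation}
The first two equations say that $\M_k = \Tp^{\,k}(\emptyset)$.

We claim that each $\M_k$ is an interpretation contained in every model $\I$. This
is clear for $k = 0$. If it holds for $k$, then $\M_{k+1} = \Tp(\M_k)$ is an
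interpretation by Proposition~\ref{prop:closed}, and
$\Tp(\M_k) \subseteq \Tp(\I) \subseteq \I$.

Therefore $\M = \bigcup_k \M_k$ is an interpretation contained in every model. It
is a fixpoint by \eqref{eq:depth}. Since every interpretation fixed by $\Tp$ is a
model, $\M$ is both the least model and the least fixpoint.
\end{proof}

\begin{cor}[Soundness, completeness and entailment]
\label{cor:sc}
Under the same assumptions, every observable $\varphi$ satisfies
\[
\Prog \vdash \varphi \iff \varphi \text{ is valid in } \M
\iff \Prog \models \varphi .
\]
Moreover, if $\Prog \vdash \varphi$ and $\varphi$ entails an observable
$\varphi'$, then $\Prog \vdash \varphi'$.
\end{cor}

\begin{proof}
The first two conditions both say that $\varphi \in \M \cup \Ax$. So does the
third, because $\M$ is the least model. The set $\M \cup \Ax$ is closed by
Proposition~\ref{prop:closed}.
\end{proof}

\section{Conclusions}
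\label{sec:conclusions}

We have obtained the two least model theorems of \cite{RR10}, and their corollary
on soundness and completeness, from two substitution properties, the inspection of
one inference and one induction on depth. The savings over
\cite{RR10,RR10TR} are the following.

\begin{enumerate}
\item There, the least model is obtained from the continuity of $\Tp$ on the
complete lattice of interpretations. Here it is given explicitly, and the equation
$\M = \Tp(\M)$ is read off the last inference of a proof. Neither continuity nor a
fixpoint theorem is used.

\item There, the logical characterization has a proof of its own, and derivations
are indexed by their total number of \textbf{SQDA} inferences. That index does not
match the iterates of $\Tp$. For instance, with identity proximity and the clauses
$q_0 \leftarrow$ and $q_{i+1} \leftarrow q_i,q_i$, the atom $q_i$ appears at stage
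$i+1$, while each of its proofs has $2^{i+1}-1$ steps. With depth as the index,
the comparison of the two semantics reduces to the identities \eqref{eq:depth}.

\item There, closure under entailment is established for $\Tp(\I)$ and again for
derivability, the second time by rebuilding proof trees. Here only the first
verification is made, and the second statement is part of
Corollary~\ref{cor:sc}.
\end{enumerate}

The ingredients that remain are not new. The substitution properties of
Section~\ref{sec:basis} and the statement of Proposition~\ref{prop:closed} belong
to the original development (see \cite[Lemma~2.1]{RR10TR} for \eqref{eq:con}), and
we have proved them again so as not to depend on it. Matching the stages of an
inductive definition with the depths of proofs is a standard device of the theory
surveyed in \cite{Acz77}. Interpretations that contain non-ground atoms and are
closed under instantiation occur already in the C-semantics of Falaschi et al.\
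\cite{FLPM89}.

Finally, once steps are defined between observables, the proof of
Theorem~\ref{thm:main} uses no property of $\circ$, nor the symmetry of $\prox$,
nor the encoding of $\qdom$ in $\cdom$. In particular, it is unchanged if the upper
bound on $d$ in \eqref{eq:side} is replaced by an arbitrary function of the clause
and of the values $d_i$ and $e_j$. This may be useful for variants of SQCLP that
combine qualification values in other ways.

\end{document}
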